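# GAUSSIAN PREDICTION AND OPTIMIZATION UNDER REARRANGEMENT OF THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $D$ be a countable dense subset of an infinite compact metric space $T$, and let $x\in C(T)$ be random, with integrable norm. Rich [11] proved that for each enumeration $t_1,t_2,\dots$ of $D$ the predictions $P_nx=E(x\mid x(t_1),\dots,x(t_n))$ converge to $x$ in mean. He also proved that a point maximizing $P_nx$ earns $\max x$ in the limit. Both statements hold almost surely as well, outside a null set which may depend on the enumeration. We ask whether a Gaussian prior can be found for which it does not. The answer depends only on the topological dimension of $T$.

Suppose that $\dim T\ge2$. We show that for *every* centered Gaussian prior with full support in $C(T)$, and for almost every $x$, there is an enumeration of $D$ along which $P_nx(t)$ oscillates between $+\infty$ and $-\infty$ at some points $t$ (Theorem 4.1). Nothing else is assumed: there is no stationarity or smoothness condition, and $T$ need not be Euclidean. The enumeration depends on $x$, and for almost every $x$ the bad enumerations are generic in the sense of Baire. If $\dim T\le1$, on the other hand, some Gaussian prior of full support gives uniform convergence for every continuous $x$ and every dense sequence (Theorem 6.1).

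We also treat the optimization problem. Suppose that every nonempty open subset of $T$ has dimension at least two, and that the prior is local, as the Matérn priors are. Then for almost every $x$ the enumeration can be so chosen that the recommended points are dense in $T$ and come arbitrarily close to *minimizing* $x$ (Theorem 5.1). For priors of full support which are not local, we obtain this for a generic continuous $x$ rather than for almost every $x$ (Theorem 5.2).

**2. Gaussian conditional expectation.** From now on a *prior* is a centered Gaussian Borel probability on $C(T)$. We write $|\cdot|_\infty$ for the sup norm, $K$ for the covariance, and $K_t=K(\cdot,t)$. The Cameron–Martin space $H$ is the Hilbert space with reproducing kernel $K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The following facts are standard; see [3].

- The support of the prior is the closure of $H$ in $C(T)$.
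- A Borel set invariant under translation by $H$ has probability $0$ or $1$.
- A Borel seminorm which is almost surely finite is integrable (Fernique).
- For closed $A\subset T$, the conditional expectation $x^A=E(x\mid x(t),\,t\in A)$ agrees with $x$ on $A$. The difference $x-x^A$ is Gaussian, is independent of $x^A$, and has Cameron–Martin space $H^A=\{y\in H:y=0\text{ on }A\}$.
- If finite sets $A_k$ increase to a dense subset of $A$, then $|x^{A_k}-x^A|_\infty\to0$ almost surely and in mean. This is the martingale convergence theorem in $C(T)$.

Thus a prior has *full support* exactly when $H$ is dense in $C(T)$. This property passes to restrictions to closed subsets of $T$. It holds on every compact subset of $R^d$ for every continuous stationary Gaussian process with a nonzero spectral density. Indeed, a measure on $T$ annihilating $H$ would have an entire Fourier transform vanishing on a set of positive measure. Through Section 5 we assume that the prior has full support. Then the Gram matrix $K_S$ of each finite set $S$ is invertible.

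DEFINITION. For finite $S\subset T$ let $H_S$ be the span of $\{K_t:t\in S\}$. For $x\in C(T)$ let $P_Sx$ be the element of $H_S$ which agrees with $x$ on $S$. For a given enumeration of $D$ we write $P_n=P_{\{t_1,\dots,t_n\}}$.

The function $P_Sx$ is the kriging predictor. It is the only version of $x^S$ which is continuous in $x$, so it makes sense to consider all $S$ at once for a single $x$. It depends continuously on the points of $S$ as long as they remain distinct. On $H$, the map $P_S$ is the orthogonal projection onto $H_S$.

Yakowitz and Szidarovszky [15] claimed that, for a class of stationary covariances, kriging converges for every continuous function along every dense sequence. Vazquez and Bect [14] found the error in the proof. They posed the problem of describing the functions for which kriging converges along all sequences. Positive results for all continuous functions are known for particular kernels and quasi-uniform points; see [5] and, for recent work, [4]. For arbitrary points on an interval, the Brownian bridge and exponential kernels satisfy $|P_Sx|_\infty\le|x|_\infty$; see [13]. Our question is whether *any* kernel can serve for all orderings, even if it is tested only on its own sample paths.

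DEFINITION. For $u\in H$ and $x\in C(T)$ put $[u,x]_S=\langle P_Su,P_Sx\rangle$. We call $u$ *stable* if $E\sup_S|[u,x]_S|<\infty$, the supremum being over all finite $S\subset T$.

The stable functions form a linear space, and $[K_t,x]_S=P_Sx(t)$. By continuity in $S$, a supremum over any family of finite sets equals the supremum over a countable subfamily which does not depend on $x$.

LEMMA 2.1. *Let $u\in H$, and let $S$ range over a nonempty family of finite sets. Either $E\sup_S|[u,x]_S|<\infty$, or almost surely $\sup_S[u,x]_S=+\infty$ and $\inf_S[u,x]_S=-\infty$.*

PROOF. We have $|[u,y]_S|\le\|u\|\|y\|$ for $y\in H$. Hence the event $\sup_S[u,x]_S<\infty$ is invariant under $H$ and has probability $0$ or $1$. By symmetry, the event $\inf_S[u,x]_S>-\infty$ has the same probability. If this probability is $1$, Fernique's theorem applies.

The next lemma is a known property of weighted least squares; see [2] and, for kernels, [12].

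LEMMA 2.2. *Let $V$ be finite and $f=\sum_{t\in V}\mu_tK_t$. If $\mu_t(u(t)-f(t))\ge0$ for all $t\in V$, then $f$ is a convex combination of the functions $P_Su$, $S\subset V$.*

PROOF. We may discard the points with $\mu_t=0$. Put $d_t=(u(t)-f(t))/\mu_t\ge0$. Then $(K_V+\operatorname{diag}d)\mu=u|_V$. Solve this by Cramer's rule and expand the determinants in the $d_t$. The result is
$$f=\frac{\sum_{S\subset V}c_SP_Su}{\sum_{S\subset V}c_S},\qquad c_S=\det K_S\prod_{t\in V\setminus S}d_t\ge0 .$$

**3. Stable functions and area.** The aim of this section is to show that ratios of stable functions cannot map $T$ onto a plane set of positive area.

The argument compares two estimates. Let $u$ be a random linear combination of the given functions, and count the points of a large random sample at which $u-\eta x$ is nearly zero. Positive area forces the relative fluctuation of this count to be $o(\eta^{1/2})$. Stability, however, lets us change the count by a relative amount of order $\eta^{1/2}$ while hardly changing the law of $x$.

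Until Theorem 3.1 we suppose that $1,u_1,u_2$ are stable, and that $F=(u_1,u_2)$ maps $T$ onto a subset $\Omega$ of the unit disc with positive area. Let $\rho$ be the uniform probability density on the compact set $\Omega$. Let $\sigma:\Omega\to T$ be a Borel right inverse of $F$, and let $\nu$ be the image of $\rho(z)\,dz$ under $\sigma$.

Take the following, independently of each other and of $x$:

- $\theta$ uniform on the annulus $1\le|\theta|\le2$ in $R^2$;
- $s$ uniform on $[-2,2]$;
- a set $V$ of $n$ independent points with law $\nu$. These are almost surely distinct.

Expectations refer to all these variables. Put
$$u=\theta\cdot F-s,\qquad g=P_Vx .$$
Given $(V,\theta,s)$, the vector $g$ is standard Gaussian in the Euclidean space $H_V$. We define
$$B=\sup_{\theta,s}\|u\|,\qquad M(x)=\sup_{\theta,s}\sup_S|[u,x]_S|,\qquad M=1+EM(x).$$
The numbers $B$ and $M$ are finite.

For fixed $(\theta,x)$ and $\eta\ge0$, let $\lambda_\eta$ be the density of $\theta\cdot F-\eta x$ under $\nu$. The density $\lambda_0$ exists, is bounded uniformly in $\theta$, and is supported in $[-2,2]$. The first lemma is a variant of Kaufman's Fourier argument for projections [7].

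LEMMA 3.1. *For each $\eta>0$ the density $\lambda_\eta$ exists almost surely, and $\Delta(\eta)=E\int_R(\lambda_\eta-\lambda_0)^2$ is finite. Moreover $\Delta(\eta)=o(\eta)$ as $\eta\to0$.*

PROOF. For real $b$ let $G_b(z)=\rho(z)(e^{-ib\,x(\sigma z)}-1)$, and put $\hat G_b(\xi)=\int e^{i\xi\cdot z}G_b(z)\,dz$. The characteristic functions of $\theta\cdot F-\eta x$ and $\theta\cdot F$ differ at $r$ by $\hat G_{r\eta}(r\theta)$. Substituting $\xi=r\theta$ and then $b=r\eta$ gives
$$\int_R\int_{1\le|\theta|\le2}|\hat G_{r\eta}(r\theta)|^2\,d\theta\,dr\le\eta\int_R b^{-2}\int_{|\xi|\ge|b|/\eta}|\hat G_b(\xi)|^2\,d\xi\,db .$$
By Plancherel's theorem, the integrand in $b$ on the right is at most a constant times $\min(4b^{-2},|x|_\infty^2)$. The integral of this minimum is $8|x|_\infty$, which has finite expectation. For each $b\ne0$ the integrand tends to $0$ with $\eta$. Dominated convergence, and Plancherel's theorem on the line, give the assertions.

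DEFINITION. For $\eta,h>0$ and $y\in H_V$ let
$$Y(\eta,h;y)=\frac1{2nh}\,\#\{t\in V:|u(t)-\eta y(t)|\le h\}.$$

LEMMA 3.2. *Fix $\eta,N>0$ and let $h=N/n$. Then*
$$\limsup_{n\to\infty}E\big(Y(\eta,h;g)-\lambda_0(s)\big)^2\le\Delta(\eta)+1/N .$$

PROOF. Recall that $g=x$ on $V$. Given $(x,\theta,s)$, the count is binomial. So $Y$ has conditional mean $a_h(s)=(2h)^{-1}\int_{s-h}^{s+h}\lambda_\eta$ and conditional variance at most $a_h(s)/(2N)$. We have $\int a_h=1$ and $\int a_h^2\le\int\lambda_\eta^2$, and $a_h\to\lambda_\eta$ in $L_2(R)$ as $h\to0$. Now average over $s$, $\theta$ and $x$.

We next construct the transformation which changes the count. For the moment, regard $V,u,\eta,h$ as fixed and $g$ as a variable point of $H_V$. Put
$$w=u-\eta g,\qquad \psi(a)=2\,(\operatorname{sgn}a)\,(|a|-h)_+ .$$

DEFINITION. Let $f=f(g)=\sum_{t\in V}\mu_tK_t$ be the element of least norm in $H_V$ such that, with $q=u-f$,
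$$q(t)\text{ lies between }0\text{ and }\psi(w(t))\text{ for every }t\in V. \tag{1}$$

The function $P_Vu$ satisfies (1). Hence $f$ exists and is unique, and $\|f\|\le\|u\|$. The partial derivative of $\frac12\|f\|^2$ with respect to the value $f(t)$ is $\mu_t$. So $f$ is characterized by (1) together with
$$\mu_t>0\ \Rightarrow\ q(t)=2(w(t)-h)_+,\qquad \mu_t<0\ \Rightarrow\ q(t)=-2(-w(t)-h)_+ . \tag{2}$$

LEMMA 3.3. *The map $f$ has the following properties.*

(i) $\langle f,g\rangle\le\max_{S\subset V}[u,g]_S$.

(ii) $\|f\|^2\le\eta\langle f,g\rangle+\sum_{t\in V}|\mu_t|\,(2h-|w(t)|)$.

(iii) *$f$ is continuous and piecewise affine in $g$. Almost everywhere its derivative is $2\eta$ times an idempotent linear map, whose rank we denote by $k(g)$.*

(iv) *For each $\tau>0$ the map $\Phi(g)=g+(\tau/\eta)f(g)$ is one-to-one.*

PROOF. By (2) we have $\mu_tq(t)\ge0$, so (i) follows from Lemma 2.2.

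For (ii), write
$$\|f\|^2=\sum_t\mu_tf(t)=\eta\langle f,g\rangle+\sum_t\mu_t\big(w(t)-q(t)\big).$$
Then use (2) and the inequality $a-2(a-h)_+\le2h-|a|$, with $a=w(t)$ if $\mu_t>0$ and $a=-w(t)$ if $\mu_t<0$.

For (iii), specify a set $S\subset V$ outside which $\mu$ is to vanish, and a sign for each $\mu_t$ with $t\in S$. Specify also, for each $t\in V$, one of the intervals $(-\infty,-h]$, $[-h,h]$, $[h,\infty)$ in which $w(t)$ is to lie. The equations in (2) then prescribe $q(t)=2w(t)\mp2h$ on a subset $S_1$ of $S$, and $q(t)=0$ on $S\setminus S_1$. This determines an element of $H_S$ which is affine in $g$. It equals $f$ on the closed polyhedron where (1) and the specified weak inequalities hold.

Finitely many such polyhedra cover $H_V$, so $f$ is continuous and piecewise affine. Let $\ell_t\in H_S$ equal $1$ at $t$ and $0$ at the other points of $S$. The linear part of the affine formula is $y\mapsto2\eta\sum_{t\in S_1}y(t)\ell_t$. This is $2\eta$ times an idempotent of rank $\#S_1$.

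For (iv), put $w^*=(1+\tau)u-\eta\Phi(g)=w+\tau q$. For real $a$, the function $b\mapsto b-2(a-\tau b-h)_+$ is strictly increasing and vanishes at $b=2(a-h)_+/(1+2\tau)$. Hence
$$q(t)\le2(w(t)-h)_+\quad\Longleftrightarrow\quad q(t)\le\frac{2(w^*(t)-h)_+}{1+2\tau},$$
and equality holds on one side exactly when it holds on the other. The lower limit for $q(t)$ is treated in the same way.

So $f$ satisfies the optimality conditions for the problem in which $\psi(w)$ is replaced by $\psi(w^*)/(1+2\tau)$. That problem has a unique solution and depends only on $\Phi(g)$. Therefore $\Phi(g)$ determines $f$, and hence $g$.

We now let $V,\theta,s$ and $g=P_Vx$ be random again. By (i), $\langle f,g\rangle\le M(x)$. The next lemma is where the density of $H$ in $C(T)$ is essential.

LEMMA 3.4. *Fix $\eta,N>0$ and let $h=N/n$. Then $\limsup_{n\to\infty}E\|f\|^2\le\eta M$.*

PROOF. Let $I=\{t\in V:|w(t)|\le6h\}$, and fix $\delta>0$. We first bound the probability that $I$ contains two points whose images under $F$ are less than $\delta$ apart. Below, $C$ depends only on $\rho$.

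Fix $x$ and two points $t,t'$ of $V$. If both belong to $I$, then
$$\big|\theta\cdot(F(t)-F(t'))-\eta(x(t)-x(t'))\big|\le12h .$$
This has probability at most $Ch/|F(t)-F(t')|$. In addition, $s$ must lie in an interval of length $12h$ determined by $\theta$, $x$ and $t$. Summing over pairs, we find that the probability in question is at most
$$Cn^2h^2\iint_{|z-z'|<\delta}\frac{\rho(z)\rho(z')}{|z-z'|}\,dz\,dz'\le CN^2\delta .$$
On this event we use the bound $\|f\|\le B$.

Consider the functions $b\circ F$, where $|b|\le3/4$ and $b$ has Lipschitz constant at most $2/\delta$. They form a compact subset of $C(T)$. Since $H$ is dense, each of them is within $1/4$ of some $y\in H$ with $\|y\|\le C_\delta$, where $C_\delta$ does not depend on $n$.

Outside the event just considered, we may choose $b$ with $b(F(t))=\frac34\operatorname{sgn}\mu_t$ for $t\in I$. The corresponding $y$ satisfies $|y|_\infty\le1$, and $\mu_ty(t)\ge|\mu_t|/2$ on $I$. Therefore
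$$\sum_{t\in V}|\mu_t|(2h-|w(t)|)\le2h\sum_I|\mu_t|-4h\sum_{V\setminus I}|\mu_t|\le4h\sum_{t\in V}\mu_ty(t)=4h\langle f,y\rangle\le4hBC_\delta .$$
Lemma 3.3 (ii) now gives
$$E\|f\|^2\le\eta M+4hBC_\delta+CB^2N^2\delta .$$
Let $n\to\infty$, so that $h\to0$, and then let $\delta\to0$.

THEOREM 3.1. *Let the prior have full support, and let $u_0,u_1,u_2$ be stable. Then the image of $\{u_0\ne0\}$ under $(u_1/u_0,\,u_2/u_0)$ has area zero.*

PROOF. Suppose not. Then some compact set on which $u_0$ does not vanish has an image of positive area. Restrict the prior to that set, and divide $x$ and all functions of $H$ by $u_0$. These operations preserve full support, and they leave $[u,x]_S$ unchanged for $S$ in that set. After rescaling $u_1$ and $u_2$, we are in the situation of the preceding lemmas.

Choose $c>0$ such that $p=\Pr\{\lambda_0(s)\ge c\}$ is positive. For small $\eta$ put
$$\tau=\tfrac p2(\eta/M)^{1/2}\le1,\qquad N=\eta^{-2},\qquad h=N/n,\qquad \eta'=\frac{\eta}{1+\tau},\qquad h'=\frac h{1+\tau}.$$
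By Lemmas 3.2 and 3.4, we may take $n$ so large that $E\|f\|^2\le2\eta M$ and
$$E\big(Y(\eta,h;g)-\lambda_0(s)\big)^2+E\big(Y(\eta',h';g)-\lambda_0(s)\big)^2\le\epsilon(\eta), \tag{3}$$
where $\epsilon(\eta)=\Delta(\eta)+\Delta(\eta')+4\eta^2$. By Lemma 3.1, $\epsilon(\eta)=o(\tau^2)$.

We first show that $\Phi$ changes the law of $g$ only a little. The calculation is the finite-dimensional change of variables for Gaussian measures; compare [10]. Since $f$ is bounded and Lipschitz in $g$, Gaussian integration by parts gives
$$2\eta\,Ek=E\operatorname{div}f=E\langle f,g\rangle\le M .$$
The map $\Phi$ is one-to-one and piecewise affine, with Jacobian $(1+2\tau)^k$. Hence the relative entropy of the law of $(V,\theta,s,\Phi(g))$ with respect to the law of $(V,\theta,s,g)$ is
$$
\begin{aligned}
E\Big[\tfrac12\|\Phi(g)\|^2-\tfrac12\|g\|^2-k\log(1+2\tau)\Big]
&=\big(2\tau-\log(1+2\tau)\big)Ek+\frac{\tau^2}{2\eta^2}E\|f\|^2\\
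&\le\frac{2\tau^2M}{\eta}=\frac{p^2}2 .
\end{aligned}
$$
By Pinsker's inequality, the probabilities which these two laws give to any event differ by at most $p/2$.

Next we show that $\Phi$ raises the count. We have
$$u-\eta'\Phi(g)=\frac{w+\tau q}{1+\tau}.$$
If $t\in V$ and $|w(t)|\le h$, then (1) forces $q(t)=0$, and so $|u(t)-\eta'\Phi(g)(t)|\le h'$. Thus
$$Y(\eta',h';\Phi(g))\ge(1+\tau)\,Y(\eta,h;g). \tag{4}$$

For $y\in H_V$, let $\mathcal A(y)$ be the condition
$$\lambda_0(s)\ge c\quad\text{and}\quad Y(\eta',h';y)\ge(1+\tau/3)\lambda_0(s).$$
By (3) and Chebyshev's inequality, $\Pr\mathcal A(g)\le9\epsilon(\eta)/(c\tau)^2$.

On the other hand, $(1+\tau)(1-\tau/3)\ge1+\tau/3$. So by (4), $\mathcal A(\Phi(g))$ holds whenever $\lambda_0(s)\ge c$ and $Y(\eta,h;g)\ge(1-\tau/3)\lambda_0(s)$. By (3) again, $\Pr\mathcal A(\Phi(g))\ge p-9\epsilon(\eta)/(c\tau)^2$.

Comparing the two probabilities, we obtain $p/2\le18\epsilon(\eta)/(c\tau)^2$. This is false for small $\eta$, and the theorem is proved.

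THEOREM 3.2. *If the prior has full support and $\dim T\ge2$, then the stable functions are not dense in $C(T)$.*

PROOF. We use the characterization of dimension by essential maps ([6], Theorem VI 2). Since $\dim T\ge2$, there are a continuous $F_0:T\to R^2$ and a $\delta>0$ such that every continuous map uniformly within $\delta$ of $F_0$ takes the value $0$. Every continuous map within $\delta/2$ of $F_0$ therefore covers a disc.

If the stable functions were dense, we could take $u_0$ close to $1$ and $(u_1,u_2)$ close to $F_0$. The map $(u_1/u_0,u_2/u_0)$ would then cover a disc, contrary to Theorem 3.1.

**4. Application to prediction.** We shall use the sum theorem of dimension theory ([6], Theorem III 2): a separable metric space which is a countable union of closed sets of dimension at most one has dimension at most one.

DEFINITION. Let $T_0$ be the set of points of $T$ all of whose neighborhoods have dimension at least two.

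The set $T_0$ is closed, and it is all of $T$ when $T$ is a cube or a compact manifold of dimension at least two. Its complement is a countable union of compact sets of dimension at most one. By the sum theorem, $T_0$ is nonempty if $\dim T\ge2$. The same theorem gives the following.

(5) If $U$ is open and meets $T_0$, and $S_0$ is finite, then $(U\cap T_0)\setminus S_0$ contains a compact set of dimension at least two.

Indeed, otherwise $U$ would be a countable union of compact sets of dimension at most one.

Let $\mathcal E$ be the set of enumerations of $D$ without repetition, with the topology in which a basic open set prescribes finitely many initial terms. It is a $G_\delta$ in a countable product of discrete spaces, so Baire's theorem holds in it. A property is *generic* if it holds on a set containing a dense $G_\delta$.

THEOREM 4.1. *Let $\dim T\ge2$, and let the prior be any centered Gaussian prior of full support.*

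(i) *For generic $t\in T_0$ the following holds for almost every $x$. For every finite $S_0\subset D$, as $S$ ranges over the finite sets with $S_0\subset S\subset D$,*
$$\sup_SP_Sx(t)=+\infty,\qquad\inf_SP_Sx(t)=-\infty .$$

(ii) *For almost every $x$, a generic enumeration of $D$ satisfies*
$$\limsup_nP_nx(t)=+\infty,\qquad\liminf_nP_nx(t)=-\infty$$
*for generic $t\in T_0$.*

PROOF. For finite $S_0\subset D$ and an integer $j$, let
$$Z=Z(S_0,j)=\Big\{t\in T_0:E\sup_{S\supset S_0}|P_Sx(t)|\le j\Big\}.$$
By Fatou's lemma $Z$ is closed. We claim that it has no interior in $T_0$.

Otherwise, by (5), $Z$ contains a compact set $T'$ of dimension at least two which is disjoint from $S_0$. Consider the restriction $z$ of $x-P_{S_0}x$ to $T'$. Its law has full support. For if $b\in C(T')$ and $y\in H$ is close to $b$ on $T'$ and to $0$ on $S_0$, then $y-P_{S_0}y\in H^{S_0}$ is close to $b$ on $T'$.

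Let $P'$ denote prediction under the law of $z$. For finite $S'\subset T'$ and $t\in T'$ we have
$$P_{S_0\cup S'}x(t)=P_{S_0}x(t)+P'_{S'}z(t).$$
Since $T'\subset Z$, the section of the covariance of $z$ at each $t\in T'$ is stable. These sections span a dense subspace of $C(T')$, which contradicts Theorem 3.2. The claim is proved.

A generic $t\in T_0$ therefore lies in none of the countably many sets $Z(S_0,j)$. For such $t$, Lemma 2.1 with $u=K_t$ gives (i). The restriction to $S\subset D$ is harmless, by continuity in $S$.

For (ii), choose a countable dense set of such points $t$ in $T_0$, and let $x$ satisfy (i) at all of them. Fix one of these points and an integer $j$. The enumerations with $P_nx(t)>j$ for some $n$ form an open set. This set is dense, since by (i) any initial segment $S_0$ can be continued through a suitable $S$. The same is true of the condition $P_nx(t)<-j$.

So a generic enumeration gives both limits in (ii) at all the chosen points. For a fixed enumeration, the set of $t\in T_0$ at which both limits hold is a $G_\delta$, and we have just seen that it is dense.

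Part (i) can be read as a statement about selective reporting. Suppose that the prior is correct and that all reported values are exact. However large a design has already been observed, someone who knows $x$ can add finitely many true values and make the prediction at $t$ as large as he pleases. This does not apply to designs chosen only from earlier observations, for which the predictions remain a martingale.

The theorem also bears on the problem of Vazquez and Bect. Consider a Gaussian process on $R^d$, $d\ge2$, with continuous paths and full support on some cube. The functions for which kriging converges along all dense sequences in the cube form a set of probability zero. Theorem 1 of [14] assigns probability one to such a set, but its proof treats one sequence at a time, and it must be read in that sense. In particular, the claim in [15] fails for every such process.

**5. Application to optimization.** By Theorem 4.4 of [11], the best choice of a point after observing $x(t_1),\dots,x(t_n)$ is a maximizer $\vartheta_n$ of $P_nx$. Divergence of $P_nx$ does not by itself show where $\vartheta_n$ lies. For that we must confine the divergence to a prescribed region.

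LEMMA 5.1. *Let $A$ and $T'$ be disjoint closed sets with $\dim T'\ge2$, and suppose that the restrictions to $T'$ of the functions in $H^A$ are dense in $C(T')$. Let $S_0\subset A$ be finite. Then for almost every $x$ and every $R$ there is a finite $S\supset S_0$ such that*
$$|P_Sx-x|\le1\ \text{ on }A,\qquad\max_{T'}P_Sx>R .$$

PROOF. The restriction $z$ of $x-x^A$ to $T'$ has full support. Let $P'$ denote prediction under its law, and let $S'$ range over the finite subsets of a countable dense subset of $T'$. Almost surely, for all these $S'$,
$$x^{A\cup S'}=x^A+P'_{S'}z\ \text{ on }T',\qquad x^{A\cup S'}=x\ \text{ on }A .$$
By Theorem 4.1 applied to $z$, some $S'$ gives $\max_{T'}x^{A\cup S'}>R$.

Let finite sets $A_k\supset S_0$ increase to a dense subset of $A$. Almost surely, $P_{A_k\cup S'}x\to x^{A\cup S'}$ uniformly for each of the countably many $S'$. Take $S=A_k\cup S'$ with $k$ large.

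DEFINITION. The prior is *local* if, for all disjoint closed sets $A$ and $T'$, the restrictions to $T'$ of the functions in $H^A$ are dense in $C(T')$.

A local prior has full support. If $T\subset R^d$ and $H$ contains the restrictions of all smooth functions of compact support, then the prior is local. This covers the Matérn priors (see [14]), but not the squared exponential prior.

DEFINITION. An enumeration *misleads* for $x$ if, for every open $U$ meeting $T_0$, there are infinitely many $n$ for which all maximizers of $P_nx$ lie in $U$.

If $T_0=T$ and the enumeration misleads, then the points $\vartheta_n$ are dense in $T$ however ties are broken, and $\liminf_nx(\vartheta_n)=\min x$.

THEOREM 5.1. *Let $\dim T\ge2$ and let the prior be local. For almost every $x$, a generic enumeration of $D$ misleads for $x$.*

PROOF. It suffices to consider sets $U\ne T$ from a countable base. Let such a $U$ meet $T_0$, and let $S_0\subset D$ be finite. Put $A=(T\setminus U)\cup S_0$, and take $T'\subset U\setminus S_0$ from (5). Lemma 5.1 gives, for almost every $x$, a finite $S\supset S_0$ with
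$$\max_TP_Sx>\max_{T\setminus U}P_Sx. \tag{6}$$
The inequality persists when the points of $S\setminus S_0$ are moved slightly, so we may take $S\subset D$.

There are only countably many pairs $(U,S_0)$, and $S_0$ may be enlarged at will. So for almost every $x$, and for all $U$ and $j$, the enumerations satisfying (6) at some stage $n\ge j$ form a dense open set. Baire's theorem finishes the proof.

THEOREM 5.2. *Let $\dim T\ge2$ and let the prior have full support. For a generic pair in $C(T)\times\mathcal E$, the enumeration misleads for the function.*

PROOF. Fix $U$, $S_0$, $A$ and $T'$ as in the last proof. We claim that for every $R$ there are a finite $S$ and an $f\in H_S$ with $|f|\le1$ on $S\cup A$ and $|f|_\infty>R$.

Suppose instead that for some $R$
$$|f|_\infty\le R\max_{S\cup A}|f|\qquad\text{for all finite }S\text{ and all }f\in H_S. \tag{7}$$
For $y\in H$, let $P_Ay$ be its orthogonal projection on the closed span of $\{K_t:t\in A\}$. This function agrees with $y$ on $A$, and it is a uniform limit of elements of spaces $H_S$ with $S\subset A$. So (7) gives $|P_Ay|_\infty\le R\max_A|y|$.

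If $y$ is close to a given continuous function on $T'$ and close to $0$ on $A$, it follows that $y-P_Ay\in H^A$ is close to that function on $T'$. Thus Lemma 5.1 applies. For almost every $x$ it produces functions $P_Sx$ which are bounded by $|x|_\infty+1$ on $S\cup A$ and have arbitrarily large maxima. This contradicts (7) and proves the claim.

Now let $x_0\in H_{S_0}$ and $\varepsilon>0$. Take $S$ and $f$ from the claim. We may assume that $S\supset S_0$ and $\max f>R$. Extend $f|_S$ to a continuous $x_1$ with $|x_1|_\infty\le1$, and put $x=x_0+\varepsilon x_1$. Then $P_Sx=x_0+\varepsilon f$, which satisfies (6) if $R$ is large. As before, the points of $S\setminus S_0$ may then be moved into $D$.

As $S_0$ increases to $D$, the spaces $H_{S_0}$ become dense in $C(T)$. Hence, for each $U$ and $j$, the pairs satisfying (6) at some stage $n\ge j$ form a dense open subset of $C(T)\times\mathcal E$. Baire's theorem applies again.

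We do not know whether Theorem 5.1 holds without locality.

**6. Spaces of dimension at most one.** It remains to show that the hypothesis $\dim T\ge2$ cannot be weakened. We build a prior by gluing copies of Brownian motion. The gluing scheme is that of Laakso [9] and of Barlow and Evans [1].

DEFINITION. A prior on a compact space is *Markovian* if its Cameron–Martin space has the following properties. It contains the constants and separates points. With each $y$ it contains $\phi\circ y$, and $\|\phi\circ y\|\le\|y\|$, for every 1-Lipschitz $\phi:R\to R$ with $\phi(0)=0$.

The Cameron–Martin space of such a prior is a vector lattice, so the Stone–Weierstrass theorem gives full support. Moreover $|P_Sx|_\infty\le\max_S|x|$. Indeed, $P_Sx$ is the unique interpolant of least norm, and truncating it at $\pm\max_S|x|$ gives an interpolant of no greater norm. Brownian motion on $G_0=[0,1]$ with a standard normal starting value is Markovian, since its norm is given by $y(0)^2+\int y'^2$.

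Suppose that $G$ is made of finitely many copies of $[0,1]$ glued at points of equal coordinate. We call this coordinate the *height*. Given an integer $r$ and a finite set $Q\subset[0,1]$, let $A$ be the finite set of points of $G$ with height in $Q$. Let $G'$ consist of $r$ copies of $G$ glued along $A$. A function on $G$ will also be regarded as a function on $G'$.

LEMMA 6.1. *Let $x$ have a Markovian law on $C(G)$. Then there is an $x'$ with a Markovian law on $C(G')$ such that $x'-x$ is independent of $x$ and*
$$E|x'-x|_\infty\le2r^{3/2}E|x-P_Ax|_\infty .$$

PROOF. Let $H'$ consist of the $r$-tuples $(y_1,\dots,y_r)$ from $H$ which agree on $A$, with squared norm $r^{-1}\sum\|y_i\|^2$. This space contains the constants and has the required property for Lipschitz functions $\phi$. It separates points, because $H$ is dense in $C(G)$.

The space $H'$ is the orthogonal sum of the diagonal copy of $H$ and the space of tuples from $H^A$ with sum zero. Let $z_1,\dots,z_r$ be independent copies of $x-P_Ax$, independent of $x$, and let $\bar z$ be their average. Then $H'$ is the Cameron–Martin space of the process which equals $x+r^{1/2}(z_i-\bar z)$ on the $i$th copy of $G$. The bound follows.

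THEOREM 6.1. *If $\dim T\le1$, there is a centered Gaussian prior of full support on $C(T)$ such that $|P_Sx|_\infty\le|x|_\infty$ for all $x$ and all finite $S$. For this prior, for every $x\in C(T)$ and every dense sequence of distinct points,*
$$|P_nx-x|_\infty\to0\qquad\text{and}\qquad x(\vartheta_n)\to\max x .$$

PROOF. By a theorem of Hurewicz (see [8], §45), a compact metric space of dimension at most one admits a continuous map $\pi:T\to[0,1]$ whose nonempty fibers are zero-dimensional.

Fix $j\ge1$. Each fiber can be covered by finitely many disjoint open sets of diameter less than $1/j$. By compactness there are an integer $r_j$ and a finite cover of $[0,1]$ by relatively open intervals $J$ with this property: each $\pi^{-1}(J)$ is a disjoint union of at most $r_j$ open sets of diameter less than $1/j$.

Consequently, if a finite set $Q_j$ is sufficiently dense in $[0,1]$, there is a locally constant map
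$$c_j:T\setminus\pi^{-1}(Q_j)\to\{1,\dots,r_j\}$$
such that points with the same values of $\pi$ and of $c_j$ are less than $1/j$ apart. Note that $r_j$ was fixed before $Q_j$.

Start from the Brownian motion $x_0$ on $G_0$, and apply Lemma 6.1 repeatedly, with $r=r_j$ and $Q=Q_j$, using new independent variables at each step. This gives spaces $G_j$ and processes $x_j$. We choose $Q_j$ disjoint from $Q_1,\dots,Q_{j-1}$, and so large that $E|x_j-x_{j-1}|_\infty\le2^{-j}$. This is possible by Theorem 4.1 of [11], since the points of $G_{j-1}$ with heights in a dense set are dense in $G_{j-1}$.

Put $p_0=\pi$, and let $p_j(t)\in G_j$ be the copy of $p_{j-1}(t)$ numbered $c_j(t)$. When $\pi(t)\in Q_j$ all the copies coincide, so $p_j$ is well defined and continuous. If $t\ne t'$, then $p_j(t)\ne p_j(t')$ for all large $j$. This is clear if $\pi(t)\ne\pi(t')$. Otherwise the common height belongs to at most one $Q_j$, and $c_j(t)\ne c_j(t')$ for large $j$.

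The processes $x_j\circ p_j$ converge in $C(T)$, almost surely and in mean. We take the law of the limit as our prior. The limit is the sum of $x_j\circ p_j$ and an independent Gaussian process. Hence $H$ contains $y\circ p_j$ for every $y$ in the Cameron–Martin space of $x_j$. These functions, for all $j$ together, form a vector lattice which contains the constants and separates points. So the prior has full support.

Let $S\subset T$ be finite. For large $j$ the map $p_j$ is one-to-one on $S$, and the predictor from $S$ for $x_j\circ p_j$ has norm at most one. The covariances converge to $K$, and $K_S$ is invertible. In the limit we obtain $|P_Sx|_\infty\le|x|_\infty$.

Along a dense sequence, $P_ny\to y$ in $H$, and hence uniformly, for each $y\in H$. Since $H$ is dense and the $P_n$ have norm at most one, $P_nx\to x$ uniformly for every $x\in C(T)$. Finally, $0\le\max x-x(\vartheta_n)\le2|P_nx-x|_\infty$.

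Theorems 4.1 and 6.1 together answer the question of Section 1.

THEOREM 6.2. *Let $T$ be an infinite compact metric space and $D$ a countable dense subset. The following are equivalent.*

(i) $\dim T\le1$.

(ii) *For some centered Gaussian prior of full support, $P_nx\to x$ uniformly for every $x\in C(T)$ and every enumeration of $D$.*

(iii) *For some centered Gaussian prior of full support, there is a set of positive probability on which $\sup_n|P_nx|_\infty<\infty$ for every enumeration of $D$.*

PROOF. Theorem 6.1 shows that (i) implies (ii), and (ii) plainly implies (iii). By Theorem 4.1, (iii) fails when $\dim T\ge2$.
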